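\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\spnewtheorem{algorithm}{Algorithm}{\bf}{\rm}
\newcommand{\pred}{\mathrm{pred}}
\begin{document}

\title{Exact recovery of a junction tree distribution from its $k$-th order marginals by a fusion algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact recovery from $k$-th order marginals}
\institute{}
\maketitle

\begin{abstract}
Suppose that a distribution of $d$ discrete variables is represented by an unknown junction tree with clusters of size $k$. Sz\'antai and Kov\'acs showed that a greedy algorithm recovers it from its $k$-th order marginals, provided that the information weights decrease along the tree in a suitable sense. We remove this proviso. For every fixed $k$, we recover every such distribution from its $k$-th order marginals in polynomial time.

If the distribution has the intersection property, in particular if it is strictly positive, the entropies of these marginals suffice. We then obtain a $k$-th order $t$-cherry junction tree with zero Kullback--Leibler divergence in $O(d^{k+4}\log d)$ operations. In general the output is a $k$-th order $t$-cherry junction tree that may contain hidden copies of the variables. The order $k$ is the smallest possible. Algorithms based on independence tests need marginals of order at least $k+1$.
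\keywords{Markov network \and $t$-cherry junction tree \and Conditional independence \and Marginal distribution \and Minimum cut}
\end{abstract}

\section{Introduction}
\label{sec:1}

A multivariate distribution is often known only through its low-dimensional contingency tables. If its Markov network is a tree, the two-dimensional tables are enough: the algorithm of Chow and Liu \cite{CL} finds a tree that represents it. If the network fits into a junction tree with clusters of size $k$, then the $k$-dimensional tables still determine the distribution, through a junction tree of maximum weight. However, maximizing this weight is NP-hard in general for $k\ge3$ \cite{KS,Sre}. We ask whether the distribution can be found efficiently when an exact junction tree is known to exist.

Sz\'antai and Kov\'acs \cite[Theorem 4]{SK} gave a partial answer. Their greedy algorithm finds the true distribution under two assumptions. The first is that the Markov network is contained in a $k$-th order $t$-cherry tree. The second is that this tree can be grown so that the information gained by each vertex exceeds what any later vertex could gain at that stage. The second assumption already fails for simple positive distributions of five variables.

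We give an algorithm that uses the same input and needs only the first assumption. It keeps one candidate factorization for each possible separator, and combines candidates by minimum cuts. The combined candidate is exact on every branch of the true tree on which either of the two inputs was exact, although the algorithm does not know these branches.

The second section collects the notions we need on $t$-cherry trees and conditional independence. In the third section we discuss earlier methods, describe the fusion algorithm, and compare it with the greedy algorithm on an example. In the fourth section we prove the two recovery theorems (Theorems \ref{th:pos} and \ref{th:gen}) and show that the order of the marginals cannot be lowered. The last section contains conclusions.

\section{Preliminaries}
\label{sec:2}

Let $V=\{1,\ldots,d\}$ and $2\le k<d$. In complexity bounds $k$ is a constant. The random vector $\mathbf X=(X_v)_{v\in V}$ takes finitely many values; it has distribution $P$ and support $\Omega$. We write $H(A|B)$ for $H(\mathbf X_A|\mathbf X_B)$, measured in bits, and $A\perp B\,|\,C$ for the conditional independence of $\mathbf X_A$ and $\mathbf X_B$ given $\mathbf X_C$. We abbreviate $A\cup\{v\}$ and $A\setminus\{v\}$ to $A+v$ and $A-v$. For the elements of information theory see \cite{CT}. A clique is any set of pairwise adjacent vertices.

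\begin{definition}
A \emph{growth order} of a graph is an ordering of its vertices in which the first $k$ vertices form a clique, and the earlier neighbours of each later vertex form a clique of size $k-1$. A graph with a growth order is a \emph{$k$-th order $t$-cherry tree}, also called a $(k-1)$-tree. We denote by $p(v)$ the set of earlier neighbours of $v$. The \emph{clusters} are the initial $k$-clique and the sets $p(v)+v$ for the later vertices $v$.
\end{definition}

All $t$-cherry trees below have order $k$. The junction tree distribution associated with a $t$-cherry tree $T$ on $V$, and its Kullback--Leibler divergence from $P$, are
\begin{equation}
\label{eq:PT}
P_T(x)=\prod_{v\in V}P(x_v|x_{p(v)}),\qquad
KL(P,P_T)=\sum_{v\in V}H(v|p(v))-H(V).
\end{equation}
The product is read as zero if the restriction of $x$ to some cluster has probability zero. We say that $T$ \emph{represents} $P$ if $P=P_T$. Since $T$ is triangulated, this is equivalent to the global Markov property: $A\perp B\,|\,C$ whenever $C$ separates $A$ from $B$ in $T$ \cite[Chapter 3]{Lau}. The first assumption of Sz\'antai and Kov\'acs is therefore the following.

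\medskip
\noindent(M)\quad Some $k$-th order $t$-cherry tree on $V$ represents $P$.
\medskip

The distribution has the \emph{intersection property} if, for disjoint sets, $A\perp B\,|\,C\cup E$ and $A\perp C\,|\,B\cup E$ imply $A\perp B\cup C\,|\,E$. Strictly positive distributions have this property. Under it the pairwise Markov property implies the global one, by the theorem of Pearl and Paz \cite[Chapter 3]{Lau}. It also gives, for $A,B\subseteq Z\subseteq V-v$,
\begin{equation}
\label{eq:int}
H(v|A)=H(v|B)=H(v|Z)\quad\Longrightarrow\quad H(v|A\cap B)=H(v|Z).
\end{equation}
Indeed, the common value on the left equals $H(v|A\cup B)$, so $v\perp A\setminus B\,|\,B$ and $v\perp B\setminus A\,|\,A$.

The next two lemmas are standard. We include their short proofs.

\begin{lemma}
\label{lem:tree}
Let $T$ be a $t$-cherry tree.
\begin{itemize}
\item[(a)] Every clique of $T$ is an initial segment of some growth order.
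\item[(b)] In any growth order, $p(v)$ separates $v$ from the earlier vertices outside $p(v)$.
\item[(c)] Any two non-adjacent vertices are separated by a $(k-1)$-clique.
\item[(d)] Let $S$ be a $(k-1)$-clique and $C$ a component of $T-S$. There is $z\in C$ such that $K=S+z$ is a clique. Every component $C'$ of $T[C-z]$ is a component of $T-K$, and also of $T-S'$ for some $(k-1)$-subset $S'$ of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use induction on the number of vertices; the case of $k$ vertices is trivial. Let $Q$ be a clique and $y$ the last vertex of a growth order. If $y\notin Q$, apply induction to $T-y$ and append $y$. Otherwise $Q\subseteq p(y)+y$. Take a growth order of $T-y$ starting with $p(y)$, and replace this segment by $p(y)+y$, listed with $Q$ first.

(b) Delete $p(v)$ and add the remaining vertices in order. The vertex $v$ is isolated when it appears. No later vertex joins two components, because its earlier neighbours form a clique.

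(c) Start a growth order with one of the two vertices and apply (b) to the other.

(d) Start a growth order with $S$, and let $z$ be the first vertex of $C$. Its $k-1$ earlier neighbours lie in $S$, so $K$ is a clique. Clearly $C'$ is a component of $T-K$. Now start a growth order with $K$, let $y$ be the first vertex of $C'$, and put $S'=p(y)\subset K$. By (b), the vertex of $K\setminus S'$ has no neighbour in $C'$. \qed
\end{proof}

\begin{definition}
Let $R\subseteq V$. A set $C\subseteq V\setminus R$ is an \emph{$R$-block} if $C\perp V\setminus(R\cup C)\,|\,R$, that is, if $H(C|R)=H(C|V\setminus C)$. An \emph{$R$-atom} is a minimal nonempty $R$-block.
\end{definition}

\begin{lemma}
\label{lem:block}
Let $R\subseteq R'\subseteq V$.
\begin{itemize}
\item[(a)] The $R$-atoms partition $V\setminus R$, and the $R$-blocks are their unions. Disjoint $R$-blocks are mutually independent given $\mathbf X_R$.
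\item[(b)] If $C$ is an $R$-block, then $C\setminus R'$ is an $R'$-block.
\item[(c)] If $C$ is an $R$-block disjoint from $R'$, then a subset of $C$ is an $R$-block if and only if it is an $R'$-block. The same holds for atoms.
\end{itemize}
\end{lemma}

\begin{proof}
Blocks are closed under complementation in $V\setminus R$. If $A,B$ are blocks and $E=A\cap B$, then
\[
H(E|V\setminus E)=H(E|R\cup(A\setminus B))=H(E|R),
\]
where we used first that $A$ is a block and then that $B$ is. So blocks form a Boolean algebra. Each is conditionally independent of its complement, and (a) follows. Part (b) is obtained by moving the variables of $R'\setminus R$ into the condition. In (c), every $E\subseteq C$ satisfies $H(E|R')=H(E|R)$. \qed
\end{proof}

\section{The fusion algorithm for finding a junction tree distribution}
\label{sec:3}

Earlier methods are of two kinds. Those of the first kind minimize (\ref{eq:PT}) using the entropies of at most $k$ variables. They include the greedy algorithms of Malvestuto \cite{Mal} and of Sz\'antai and Kov\'acs \cite{SK}, the approximation algorithm of Karger and Srebro \cite{KS}, and the convex relaxation of Sesh Kumar and Bach \cite{KB}. Ding et al.\ \cite{Ding} optimize exactly when a linear structure on the variables is prescribed. To our knowledge, for $k\ge3$ no polynomial algorithm of this kind has been shown to be exact under (M), even for positive distributions.

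Methods of the second kind test conditional independences, and they do have recovery guarantees. Narasimhan and Bilmes \cite{NB} use entropies of arbitrarily large sets of variables. Chechetka and Guestrin \cite{CG} reduce this to sets of about $2k$ variables. Both papers give finite-sample guarantees under a strong connectivity assumption. Korhonen, Fomin and Parviainen \cite[Theorem 5.2]{KFP} use conditioning sets of size at most $k-1$, when conditional independence coincides with separation in the graph. None of these can be run on our input, since a single test of $u\perp v\,|\,S$ with $|S|=k-1$ involves $k+1$ variables.

Our algorithm is of the first kind, but it finds the conditional independences on which the second kind relies. Its recursion over separators and components follows Arnborg, Corneil and Proskurowski \cite{ACP}, as do \cite{NB,CG}. Combining two candidates by a cut is the idea of fusion moves \cite{LRRB}. Shrinking a set until it passes an optimality test is akin to the pruning method of Swoboda et al.\ \cite{Swo}. Both were developed for energy minimization.

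The algorithm has two versions. The \emph{entropy version} reads only entropies. The \emph{table version} reads the $k$-dimensional tables.

\begin{definition}
\label{def:av}
A \emph{family} is a pair $(v,\Pi)$ with $\Pi\subseteq V-v$ and $|\Pi|\le k-1$. For $x\in\Omega$, let $Y_{v,\Pi}(x)$ be the conditional distribution of $X_v$ given $\mathbf X_\Pi=x_\Pi$. The family is \emph{available} from a set $Z\subseteq V-v$
\begin{itemize}
\item in the entropy version, if $\Pi\subseteq Z$;
\item in the table version, if $Y_{v,\Pi}(x)=Y_{v,\Pi}(y)$ for all $x,y\in\Omega$ with $x_Z=y_Z$.
\end{itemize}
\end{definition}

The first condition implies the second, and both are preserved when $Z$ grows. Lemma \ref{lem:test} will show how to test the second.

\begin{definition}
An \emph{$R$-plan} $D$ consists of an ordering of $V\setminus R$ and, for each $v\in V\setminus R$, a family $(v,\pi_D(v))$ available from $R\cup\pred_D(v)$. Here $\pred_D(v)$ is the set of vertices before $v$. A $\emptyset$-plan is called \emph{complete}. Put $h_D(v)=H(v|\pi_D(v))$. The \emph{excess} of $D$ on $C\subseteq V\setminus R$ is
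\[
e_D(C)=\sum_{v\in C}h_D(v)-H(C|V\setminus C).
\]
The plan is \emph{tight} on $C$ if $e_D(C)=0$. The \emph{gap} $\delta$ is the least positive value of $e_D(V)$ over all complete plans, or $\infty$ if there is none.
\end{definition}

In the entropy version a complete plan is a Bayesian network structure with at most $k-1$ parents per vertex, and $e_D(V)$ is the divergence between $P$ and its projection onto this structure.

The algorithm works with a number $\eta\ge0$ and with numbers $c(v,\Pi)$, one for each family, such that
\begin{equation}
\label{eq:eta}
|c(v,\Pi)-H(v|\Pi)|\le\eta,\qquad 4d\eta<\delta .
\end{equation}
If the entropies are known exactly, we take $\eta=0$, and no knowledge of $\delta$ is needed. We write $c_D(v)=c(v,\pi_D(v))$. For a function $f$ on vertices, $f(A)$ means $\sum_{v\in A}f(v)$.

\begin{definition}
To \emph{trim} an $R$-plan $D$ is to do the following for every $v\in V\setminus R$.
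\begin{itemize}
\item Entropy version: while some proper subset $\Pi$ of $\pi_D(v)$ has $c(v,\Pi)\le c_D(v)+2\eta$, replace $\pi_D(v)$ by $\Pi$. Then put $\Gamma_D(v)=\pi_D(v)\setminus R$.
\item Table version: keep $\pi_D(v)$. By deleting vertices one at a time, find an inclusion-minimal set $\Gamma_D(v)\subseteq\pred_D(v)$ such that $(v,\pi_D(v))$ is available from $R\cup\Gamma_D(v)$.
\end{itemize}
For a trimmed plan $D$, a set $A\subseteq V\setminus R$ is \emph{$D$-closed} if $\Gamma_D(v)\subseteq A$ for all $v\in A$.
\end{definition}

Let $D,D'$ be trimmed $R$-plans, let $A$ be $D$-closed, and let $B$ be $D'$-closed. The \emph{splice} $[A,B]$ lists first $A$, then $B\setminus A$, then the rest of $V\setminus R$. On the first and third parts it takes the order and the families from $D$, and on the middle part it takes them from $D'$. A vertex $v$ of the first or third part is preceded by all of $\Gamma_D(v)$, and a vertex $v$ of the middle part by all of $\Gamma_{D'}(v)$. Hence the splice is an $R$-plan.

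Unions and intersections of closed sets are closed. Consequently a sum of vertex weights has a unique largest minimizer among the closed subsets of a given closed set. It is found by one minimum cut computation \cite{Pic}.

\begin{algorithm}
\label{alg:fuse}
Fusion of two plans.

\textit{Input}: two $R$-plans $D,D'$.

\textit{Output}: a trimmed $R$-plan.

\textit{Step} 1. Trim $D$ and $D'$. Put $w=c_D-c_{D'}$ and $U=U'=V\setminus R$.

\textit{Step} 2. Repeat the following pair of updates until neither changes anything.
\begin{itemize}
\item Replace $U$ by the largest $D$-closed set $A\subseteq U$ minimizing
\[
\sum_{v\in A\cap U'}\bigl(w(v)-2\eta\bigr).
\]
\item Replace $U'$ by the largest $D'$-closed set $B\subseteq U'$ minimizing
\[
\sum_{v\in B\cap U}\bigl(-w(v)-2\eta\bigr).
\]
\end{itemize}

\textit{Step} 3. Form the splice $[U,V\setminus R]$, which follows $D$ on $U$ and $D'$ elsewhere. Trim it and return it.
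\end{algorithm}

The sets $U,U'$ only shrink, so Step 2 makes at most $2d+1$ passes. Several plans are fused by applying Algorithm \ref{alg:fuse} successively.

\begin{algorithm}
\label{alg:main}
The fusion algorithm.

\textit{Input}: the numbers $c(v,\Pi)$ and $\eta$; in the table version also the tables.

\textit{Output}: a list of $(k-1)$-sets $S$, called \emph{good}, each with a partition $\mathcal A(S)$ of $V\setminus S$.

\textit{Step} 1. For each $(k-1)$-set $S$, let $D_S$ be an $S$-plan with any order and with all sets $\pi(v)$ empty.

\textit{Step} 2. Perform $d$ rounds, each consisting of (a) followed by (b).
\begin{itemize}
\item[(a)] For every $k$-set $K$ and every $z\in K$, form a $K$-plan by deleting $z$ from $D_{K-z}$. Fuse these $k$ plans into a plan $E_K$.
\item[(b)] For every $(k-1)$-set $S$ and every $z\notin S$, form an $S$-plan by putting $z$, with $\pi(z)=S$, in front of $E_{S+z}$. Fuse these $d-k+1$ plans into the new $D_S$.
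\end{itemize}

\textit{Step} 3. Extend each $D_S$ to a complete plan by putting the vertices of $S$ in front, each with $\pi(v)$ equal to the set of its predecessors. Let $m_S$ be the sum of the numbers $c(v,\pi(v))$ over this complete plan. Declare $S$ good if $m_S\le\min_{S'}m_{S'}+2d\eta$.

\textit{Step} 4. For each good $S$, join every $v\in V\setminus S$ to the vertices of $\Gamma_{D_S}(v)$. Let $\mathcal A(S)$ be the set of components of this undirected graph on $V\setminus S$.
\end{algorithm}

The proofs of Theorems \ref{th:pos} and \ref{th:gen} turn this output into a junction tree. We first compare the algorithm with the greedy one. The latter starts with the cluster $S+v$ of largest weight $H(v)-H(v|S)$. It then repeatedly attaches a new vertex $v$ to a $(k-1)$-clique $S$ of the current tree, again with largest weight.

\begin{example}
Let $k=3$, and let $T$ have the clusters $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,5\}$. Independently for each edge $uv$, take two uniform bits with mutual information $\ell_{uv}$, and give one to $u$ and one to $v$. Let $X_v$ be the tuple of bits given to $v$, and choose
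\[
\ell_{12}=\ell_{13}=\ell_{23}=0.5,\qquad \ell_{35}=0.3,\qquad \ell_{24}=\ell_{34}=\ell_{45}=0.1 .
\]
The distribution is strictly positive and $T$ represents it. With $\ell_{uv}=0$ for non-edges, the weight of attaching $v$ to $S$ is $\sum_{u\in S}\ell_{uv}$. So the divergence of a $t$-cherry tree is the sum of $\ell_{uv}$ over the edges it misses.

The greedy algorithm starts with $\{1,2,3\}$. It next attaches $5$, of weight $0.3$, in preference to $4$, of weight $0.2$. Vertex $4$ can then be joined to only two of its three true neighbours, so the divergence is at least $0.1$.

In Algorithm \ref{alg:main}, as the proof of Theorem \ref{th:atoms} will show, the first round makes $D_{\{3,4\}}$ tight on $\{5\}$. The second round makes $D_{\{2,3\}}$ tight on both $\{1\}$ and $\{4,5\}$, and this plan has divergence zero.
\end{example}

\section{Theorems related to the fusion algorithm}
\label{sec:4}

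Up to and including Theorem \ref{th:atoms} we treat both versions together. We assume (M) and (\ref{eq:eta}), and in the entropy version we also assume the intersection property. Let $T$ be any $t$-cherry tree representing $P$. If $R$ is a clique of $T$ with $k-1$ or $k$ vertices, we call the components of $T-R$ the \emph{branches at $R$}. They are $R$-blocks.

\begin{lemma}
\label{lem:low}
If $(v,\Pi)$ is available from $Z$, then $H(v|\Pi)\ge H(v|Z)$. In case of equality, $Y_{v,\Pi}(x)$ is the conditional distribution of $X_v$ given $\mathbf X_Z=x_Z$, for every $x\in\Omega$. Moreover, for every $R$-plan $D$ and every $C\subseteq V\setminus R$,
\begin{equation}
\label{eq:exc}
e_D(C)=\sum_{v\in C}\Bigl[h_D(v)-H\bigl(v\,|\,(V\setminus C)\cup\pred_D(v)\bigr)\Bigr],
\end{equation}
and all terms of this sum are nonnegative.
\end{lemma}

\begin{proof}
The entropy $H(v|\Pi)$ is the expected negative logarithm of the probability that $Y_{v,\Pi}(\mathbf X)$ assigns to $X_v$. Since $Y_{v,\Pi}(\mathbf X)$ is a function of $\mathbf X_Z$, conditioning on $\mathbf X_Z$ gives
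\[
H(v|\Pi)-H(v|Z)=\mathbb E\,KL\bigl(P(X_v=\cdot\,|\mathbf X_Z),\,Y_{v,\Pi}(\mathbf X)\bigr).
\]
This proves the first two claims. Formula (\ref{eq:exc}) is the chain rule. Its terms are nonnegative because each conditioning set contains $R\cup\pred_D(v)$. \qed
\end{proof}

\begin{lemma}
\label{lem:gap}
If $C$ is a branch at $R$ and $D$ is an $R$-plan, then $e_D(C)=0$ or $e_D(C)\ge\delta$.
\end{lemma}

\begin{proof}
Take a growth order of $T$ starting with $R$. For $v\notin C$ we have $p(v)\cap C=\emptyset$. By Lemma \ref{lem:tree}(b), $H(v|p(v))$ equals the entropy of $X_v$ given all earlier vertices outside $C$. Hence $\sum_{v\notin C}H(v|p(v))=H(V\setminus C)$.

List $V\setminus C$ in this order with the families $(v,p(v))$, and then list $C$ as in $D$. This is a complete plan. Its excess on $V$ is $H(V\setminus C)+h_D(C)-H(V)=e_D(C)$. \qed
\end{proof}

\begin{lemma}
\label{lem:trim}
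\begin{itemize}
\item[(a)] Trimming an $R$-plan preserves tightness on each branch at $R$.
\item[(b)] If a trimmed $R$-plan $D$ is tight on an $R$-block $C$, then $C$ is $D$-closed.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the table version no family changes. In the entropy version a single replacement raises the excess by at most $4\eta<\delta$. By Lemma \ref{lem:gap}, a zero excess remains zero after each replacement.

(b) Let $v\in C$, and put $Z=R\cup\Gamma_D(v)$ and $Z_0=R\cup(\Gamma_D(v)\cap C)$. All terms of (\ref{eq:exc}) vanish, so
\[
h_D(v)\ge H(v|Z)\ge H\bigl(v\,|\,(V\setminus C)\cup\pred_D(v)\bigr)=h_D(v).
\]
Since $C$ is an $R$-block, $v\perp Z\setminus Z_0\,|\,Z_0$. Thus $h_D(v)=H(v|Z)=H(v|Z_0)$.

In the table version, Lemma \ref{lem:low} shows that $Y_{v,\pi_D(v)}$ is the conditional distribution of $X_v$ given $\mathbf X_Z$. On $\Omega$ this depends only on $\mathbf X_{Z_0}$. So the family is available from $Z_0$, and minimality gives $\Gamma_D(v)\subseteq C$.

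In the entropy version, put $\Pi=\pi_D(v)\cap Z_0$. By (\ref{eq:int}) we have $H(v|\Pi)=h_D(v)$, so $c(v,\Pi)\le c_D(v)+2\eta$. Since $D$ is trimmed, $\Pi=\pi_D(v)$, and again $\Gamma_D(v)\subseteq C$. \qed
\end{proof}

The next lemma is the central step.

\begin{lemma}
\label{lem:fuse}
Let $C$ be a branch at $R$. If at least one of two $R$-plans $D,D'$ is tight on $C$, then their fusion is tight on $C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:trim}(a) we may assume that $D,D'$ are already trimmed, and it suffices to show that the splice $F=[U,V\setminus R]$ of Step 3 is tight on $C$. Put $g=h_D-h_{D'}$. Then $|w(v)-g(v)|\le2\eta$ for every $v$.

\textit{Case 1: $D$ is tight on $C$.} If $A$ is $D$-closed and $B$ is $D'$-closed, the excess of the splice $[A,B]$ on $C$ is $-g((C\cap B)\setminus A)$. By Lemma \ref{lem:low},
\begin{equation}
\label{eq:exch}
g\bigl((C\cap B)\setminus A\bigr)\le0 .
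\end{equation}
We claim that $C\subseteq U$ throughout Step 2. This holds initially. Suppose that it holds before an update of $U$, and let $A$ be the set chosen by that update. By Lemma \ref{lem:trim}(b), $A\cup C$ is a $D$-closed subset of $U$. Its objective value minus that of $A$ is
\[
\sum_{v\in(C\cap U')\setminus A}\bigl(w(v)-2\eta\bigr)\le g\bigl((C\cap U')\setminus A\bigr)\le0,
\]
by (\ref{eq:exch}) with $B=U'$. Since $A$ is the largest minimizer, $C\subseteq A$. This proves the claim. Hence $F$ has the same families as $D$ on $C$, and is tight on $C$.

\textit{Case 2: $D'$ is tight on $C$.} The same argument, with the two plans interchanged, shows that $C$ is $D'$-closed and that $C\subseteq U'$ throughout. Let $J=U\cap U'$ at termination, so that $U\cap C=J\cap C$. In the last pass, $U$ and $U'$ are themselves the minimizers. Comparing $U$ with $\emptyset$, and $U'$ with $C$, gives
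\[
w(J)\le2\eta|J|,\qquad -w(J\setminus C)\le2\eta|J\setminus C| .
\]
Adding these inequalities gives $w(J\cap C)\le2\eta(|J|+|J\setminus C|)$. Therefore
\[
e_F(C)=g(J\cap C)\le w(J\cap C)+2\eta|J\cap C|\le4\eta|J|<\delta .
\]
By Lemma \ref{lem:gap}, $e_F(C)=0$. \qed
\end{proof}

\begin{theorem}
\label{th:atoms}
In the output of Algorithm \ref{alg:main}, every $(k-1)$-clique of $T$ is good. For every good set $S$, the partition $\mathcal A(S)$ consists exactly of the $S$-atoms.
\end{theorem}

\begin{proof}
We first prove the following by induction on $t$: after round $t$, for every $(k-1)$-clique $S$ of $T$, the plan $D_S$ is tight on every branch at $S$ with at most $t$ vertices. For $t=0$ there is nothing to prove.

Let $C$ be such a branch, and take $z$ and $K=S+z$ from Lemma \ref{lem:tree}(d). Each component $C'$ of $T[C-z]$ has fewer than $t$ vertices. It is a branch at $K$ and at some $(k-1)$-clique $S'\subset K$. By induction $D_{S'}$ is tight on $C'$ when round $t$ begins, and deleting the vertex of $K\setminus S'$ changes no family on $C'$. By Lemma \ref{lem:fuse}, $E_K$ is tight on all the sets $C'$ simultaneously. In the $S$-plan obtained by putting $z$ in front of $E_K$, the sum of the conditional entropies over $C$ is therefore
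\[
H(z|S)+\sum_{C'}H(C'|K)=H(z|S)+H(C-z|K)=H(C|S)=H(C|V\setminus C).
\]
This plan is tight on $C$. By Lemma \ref{lem:fuse}, so is the new $D_S$, and the induction is complete.

Now let $S$ be any $(k-1)$-set, and write $e$ for the excess of the final plan $D_S$. By Lemma \ref{lem:block}(a), $e$ is additive over disjoint $S$-blocks. In particular $e(V\setminus S)=0$ if $S$ is a clique of $T$. For every $S$, the complete plan of Step 3 has excess $e(V\setminus S)$ on $V$. So this number is either $0$ or at least $\delta$, and
\[
|m_S-H(V)-e(V\setminus S)|\le d\eta .
\]
It follows that $\min_{S'}m_{S'}$ is within $d\eta$ of $H(V)$. Since $\delta>4d\eta$, the set $S$ is good if and only if $e(V\setminus S)=0$. This proves the first assertion.

Let $S$ be good. If $A$ is an $S$-block, then the nonnegative excesses on $A$ and on $\bar A=V\setminus(S\cup A)$ sum to zero. By Lemma \ref{lem:trim}(b) both sets are $D_S$-closed, so $A$ is a union of members of $\mathcal A(S)$.

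Conversely, let $A\in\mathcal A(S)$. Then $A$ and $\bar A$ are $D_S$-closed. The family of each $v\in A$ is thus available from $S\cup(A\cap\pred_{D_S}(v))$. Lemma \ref{lem:low} and the chain rule give $h_{D_S}(A)\ge H(A|S)$, and likewise for $\bar A$. Hence
\[
H(A|S)+H(\bar A|S)\le h_{D_S}(V\setminus S)=H(V\setminus S|S),
\]
so $A$ is an $S$-block. The two directions together prove the second assertion. \qed
\end{proof}

We can now prove the first recovery theorem. Its input is the set of conditional entropies from which the greedy weights are also computed.

\begin{theorem}
\label{th:pos}
Let $P$ satisfy (M) and have the intersection property. From the entropies of its marginals of order at most $k$, one can find a $k$-th order $t$-cherry tree on $V$ that represents $P$. This takes $O(d^{k+4}\log d)$ operations, and the entropies are only added, subtracted and compared.

One also obtains a graph $G$ such that a $k$-th order $t$-cherry tree on $V$ represents $P$ if and only if it contains $G$. The same conclusions hold if only approximations satisfying (\ref{eq:eta}) are given.
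\end{theorem}

\begin{proof}
Run the entropy version of Algorithm \ref{alg:main}. Join $u$ and $v$ in $G$ unless they lie in different members of $\mathcal A(S)$ for some good $S$.

Let $T$ be any tree representing $P$. If $u,v$ are non-adjacent in $T$, then by Lemma \ref{lem:tree}(c) they lie in different branches at some $(k-1)$-clique $S$, and hence in different $S$-atoms. By Theorem \ref{th:atoms} they are non-adjacent in $G$. So $G\subseteq T$.

If $u,v$ are non-adjacent in $G$, they lie in different $S$-atoms for some $S$. Lemma \ref{lem:block}(b) gives $u\perp v\,|\,V\setminus\{u,v\}$. Thus $P$ has the pairwise Markov property with respect to $G$. By the intersection property it has the global one, with respect to $G$ and every supergraph of $G$. So every $t$-cherry tree containing $G$ represents $P$.

By (M), the graph $G$ is a subgraph of a $(k-1)$-tree on $V$. For such a graph the algorithm of \cite{ACP} finds a $(k-1)$-tree on $V$ containing it in time $O(d^{k+1})$.

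Algorithm \ref{alg:main} performs $O(d^{k+1})$ fusions of two plans. Each needs $O(d)$ minimum cuts. Since $|\Gamma_D(v)|<k$, the networks have $O(d)$ nodes and arcs, and each cut takes $O(d^2\log d)$ operations \cite{ST}. This dominates the remaining work. \qed
\end{proof}

To dispense with the intersection property we use the table version. Its availability test concerns the whole support $\Omega$, which is not given. The test can still be decided by local consistency. The method is known from acyclic databases \cite{BFMY}; for its use when the decomposition is unknown, see \cite{CD}.

\begin{lemma}
\label{lem:test}
Let $P$ satisfy (M), and let its $k$-dimensional tables be given by rational entries with common denominator $M$. In the table version, availability can be decided in polynomial time, and $\delta\ge M^{-4d}$.
\end{lemma}

\begin{proof}
To test whether $(v,\Pi)$ is available from $Z$, consider all pairs $a,b$ of values of $\mathbf X_\Pi$ that have positive probability and give different conditional distributions of $X_v$. The family is unavailable exactly when, for some such pair, there are
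\begin{equation}
\label{eq:csp}
x,y\in\Omega\quad\mbox{with}\quad x_Z=y_Z,\quad x_\Pi=a,\quad y_\Pi=b .
\end{equation}
Fix $a,b$. For every $k$-set $K$, list all pairs $(x_K,y_K)$ of configurations of positive probability that satisfy the equations in (\ref{eq:csp}) on the coordinates of $K$. Whenever a pair in the list of $K$ agrees on $K\cap K'$ with no pair in the list of some $K'$, delete it. This process ends in polynomial time. If (\ref{eq:csp}) has a solution, its restrictions are never deleted.

Conversely, suppose that all lists remain nonempty. Follow a growth order of a representing tree $T$, beginning with any surviving pair on the first cluster. For each later vertex $u$, the clique $p(u)$ lies in an earlier cluster: it is contained in $p(u')+u'$, where $u'$ is its last vertex. The pair already chosen on that cluster agrees on $p(u)$ with a surviving pair on $p(u)+u$, which we use to define $x_u,y_u$. The resulting $x,y$ satisfy the equations and have positive probability on every cluster. Since $P=P_T$, they belong to $\Omega$. So (\ref{eq:csp}) is solvable if and only if no list becomes empty.

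For the gap, let $D$ be a complete plan. Define a distribution $Q$ by drawing the variables in the order of $D$. Draw $X_v$ from $Y_{v,\pi_D(v)}(x)$, where $x\in\Omega$ is any point agreeing with the values already drawn; if there is none, draw it uniformly. Availability makes this well defined. For $x\in\Omega$ we have $Q(x)=\prod_vP(x_v|x_{\pi_D(v)})$, so $e_D(V)=KL(P,Q)$.

If this is positive, then $P(x)\ne Q(x)$ for some $x\in\Omega$. Both numbers are products of $d$ fractions with denominators at most $M$, by (\ref{eq:PT}) in the case of $P$. They therefore differ by at least $M^{-2d}$. Pinsker's inequality \cite{CT} gives $KL(P,Q)\ge M^{-4d}$. \qed
\end{proof}

The last step is a recursion on atoms, similar to that of \cite{NB}. We allow the vertex added to a separator to lie outside the current atom, in which case it enters as a hidden copy. An analogous reuse of hyperedges occurs in hypertree decompositions \cite{GLS}.

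\begin{theorem}
\label{th:gen}
Let $P$ be any distribution satisfying (M), given by its $k$-dimensional marginal tables with rational entries. In deterministic time polynomial in the length of the input, one can compute a $k$-th order $t$-cherry tree $\widetilde T$ on a set $\widetilde V\supseteq V$ with $|\widetilde V|\le d^2$, and a distribution $\widetilde P$ represented by $\widetilde T$, such that the marginal of $\widetilde P$ on $V$ is exactly $P$. Every cluster table of $\widetilde P$ is one of the input tables.
\end{theorem}

\begin{proof}
Put $\eta=M^{-4d}/(5d)$ and compute rational numbers $c(v,\Pi)$ with this accuracy. By Lemma \ref{lem:test}, condition (\ref{eq:eta}) holds and the table version of Algorithm \ref{alg:main} runs in polynomial time. By Theorem \ref{th:atoms} it gives all pairs $(S,A)$ in which $S$ is good and $A$ is an $S$-atom.

For $t=1,\ldots,d$ we assign \emph{levels} to these pairs. A pair $(S,A)$ that has no level yet receives level $t$ if there is $z\notin S$ with the following property: $A-z$ is a union, possibly empty, of sets $B$, each occurring in a pair $(S_B,B)$ of level less than $t$ with $S_B\subset K=S+z$. We do not require $z\in A$. To check the property, collect all eligible sets $B\subseteq A-z$ and see whether they cover $A-z$. We record $z$, these sets $B$, and one $S_B$ for each.

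Each recorded $B$ is an $S_B$-atom disjoint from $K$, so it is a $K$-atom by Lemma \ref{lem:block}(c). The recorded sets therefore partition $A-z$, and whenever $P(x_K)>0$,
\begin{equation}
\label{eq:rec}
P(x_{A-z}|x_K)=\prod_BP(x_B|x_K)=\prod_BP(x_B|x_{S_B}).
\end{equation}

Let $T$ represent $P$. We claim that if $S$ is a $(k-1)$-clique of $T$ and the $S$-atom $A$ lies in the branch $C$ at $S$, then $(S,A)$ receives a level at most $|C|$. Use induction on $|C|$, with $z$ and $K$ from Lemma \ref{lem:tree}(d). By Lemma \ref{lem:block}(a) and (b), $A-z$ is a union of $K$-atoms $B$. Each of them lies in a component $C'$ of $T[C-z]$, which is a branch at some $(k-1)$-clique $S'\subset K$. By Lemma \ref{lem:block}(c), $B$ is an $S'$-atom. By induction $(S',B)$ has level at most $|C'|<|C|$, and the claim follows. Hence there is a good set $S_0$ all of whose pairs have levels. Choose any such set.

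We now build $\widetilde T$ and $\widetilde P$. Each vertex has a label in $V$, and an original vertex is labelled by itself. Start with the clique $S_0$, distributed as $\mathbf X_{S_0}$. To \emph{attach} a pair $(S,A)$ to a $(k-1)$-clique labelled by $S$, add a vertex with the recorded label $z$. Join it to this clique and give it the conditional distribution $P(x_z|x_S)$. It is the original vertex $z$ if $z\in A$, and a new hidden copy otherwise. Then attach each recorded pair $(S_B,B)$ to the part of the new $k$-clique labelled by $S_B$. The construction consists of attaching all pairs $(S_0,A)$ to the initial clique.

The order of creation is a growth order, and $\widetilde P$ is a product of conditional distributions along it. So $\widetilde T$ represents $\widetilde P$. By induction along this order, a cluster labelled by $K$ is distributed as $\mathbf X_K$.

Induction on the level $t$ gives three facts about attaching $(S,A)$. First, it creates each original vertex of $A$ exactly once, and no other original vertex. Second, it creates at most $1+(t-1)|A-z|\le t|A|$ vertices in all. Third, given all previously created variables, with value $x_S$ on the base clique, the original vertices it creates have distribution $P(x_A|x_S)$. For the third fact, multiply (\ref{eq:rec}) by $P(x_z|x_S)$, and sum over $x_z$ if $z\notin A$.

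Thus $|\widetilde V|\le k-1+d(d-k+1)\le d^2$. The marginal of $\widetilde P$ on $V$ is
\[
P(x_{S_0})\prod_{A\in\mathcal A(S_0)}P(x_A|x_{S_0}),
\]
which equals $P(x)$ by Lemma \ref{lem:block}(a). \qed
\end{proof}

\begin{remark}
Junction tree propagation on $\widetilde T$ computes any marginal or conditional probability of $P$ exactly in polynomial time. Step 3 of Algorithm \ref{alg:main} also determines $H(V)$ within $d\eta$. By (\ref{eq:PT}) and (\ref{eq:eta}), this is enough to decide whether a proposed tree on $V$, such as the greedy one, represents $P$.
\end{remark}

Finally, the familiar parity construction shows that the input cannot be reduced.

\begin{theorem}
\label{th:low}
The marginals of order $k-1$ do not determine a distribution satisfying (M), even if it is binary and strictly positive. A deterministic algorithm that finds a representing tree for all such distributions from their marginals of order at most $k$ must, in the worst case, read at least $\binom dk-(d-k+1)$ of the $k$-dimensional tables.
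\end{theorem}

\begin{proof}
For a $k$-set $K$, define on $\{-1,1\}^d$
\[
P^K(x)=2^{-d}\Bigl(1+\frac12\prod_{v\in K}x_v\Bigr).
\]
Its marginal on every set not containing $K$ is uniform. By (\ref{eq:PT}), a $t$-cherry tree represents $P^K$ if and only if $K$ is one of its clusters. So the distributions $P^K$ satisfy (M), and they share their marginals of order $k-1$.

Run the algorithm on the uniform distribution. Its output has $d-k+1$ clusters. If some $K$ is neither read nor a cluster, the algorithm gives the same output on $P^K$, and this output is wrong. \qed
\end{proof}

\section{Conclusions}
\label{sec:5}

For fixed $k$, the existence of a representing $k$-th order $t$-cherry tree is enough to recover a distribution in polynomial time from its $k$-th order marginals. The ordering assumption of Sz\'antai and Kov\'acs is not needed, and neither are the larger marginals used by independence tests. By Theorem \ref{th:low}, the order $k$ is optimal, and the operation count in Theorem \ref{th:pos} is within a factor $O(d^4\log d)$ of the best possible for a deterministic algorithm.

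Under the intersection property we obtain a tree on the original variables from entropies alone. This extends the exact recovery guarantee of Chow and Liu to every cluster size. Without that property our tree may contain hidden copies, and we do not claim that they can be avoided in polynomial time.

The algorithm tolerates errors smaller than $\delta/(4d)$ in the conditional entropies. The entropy version can therefore be applied to sufficiently accurate tables estimated from separate samples, in which no more than $k$ variables are ever observed together. The required accuracy depends on the gap $\delta$, which may be very small. We prove no sample bound that is independent of it.

\begin{thebibliography}{99}

\bibitem{ACP} Arnborg, S., Corneil, D.G., Proskurowski, A.: Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods 8, 277--284 (1987)

\bibitem{BFMY} Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. J. ACM 30, 479--513 (1983)

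\bibitem{CG} Chechetka, A., Guestrin, C.: Efficient principled learning of thin junction trees. Advances in Neural Information Processing Systems 20 (2007)

\bibitem{CD} Chen, H., Dalmau, V.: Beyond hypertree width: decomposition methods without decompositions. Principles and Practice of Constraint Programming (2005)

\bibitem{CL} Chow, C.K., Liu, C.N.: Approximating discrete probability distributions with dependence trees. IEEE Trans. Inform. Theory 14, 462--467 (1968)

\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory. Wiley, New York (1991)

\bibitem{Ding} Ding, L., Chang, D., Malmberg, R., Martinez, A., Robinson, D., Wicker, M., Yan, H., Cai, L.: Efficient learning of optimal Markov network topology with $k$-tree modeling. arXiv:1801.06900 (2018)

\bibitem{GLS} Gottlob, G., Leone, N., Scarcello, F.: Hypertree decompositions and tractable queries. J. Comput. System Sci. 64, 579--627 (2002)

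\bibitem{KS} Karger, D., Srebro, N.: Learning Markov networks: maximum bounded tree-width graphs. Proc. 12th ACM--SIAM Symposium on Discrete Algorithms, 392--401 (2001)

\bibitem{KFP} Korhonen, T., Fomin, F.V., Parviainen, P.: Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562 (2024)

\bibitem{Lau} Lauritzen, S.L.: Graphical Models. Clarendon Press, Oxford (1996)

\bibitem{LRRB} Lempitsky, V., Rother, C., Roth, S., Blake, A.: Fusion moves for Markov random field optimization. IEEE Trans. Pattern Anal. Mach. Intell. 32, 1392--1405 (2010)

\bibitem{Mal} Malvestuto, F.M.: Approximating discrete probability distributions with decomposable models. IEEE Trans. Systems Man Cybernet. 21, 1287--1294 (1991)

\bibitem{NB} Narasimhan, M., Bilmes, J.: PAC-learning bounded tree-width graphical models. Proc. 20th Conference on Uncertainty in Artificial Intelligence (2004); arXiv:1207.4151

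\bibitem{Pic} Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Sci. 22, 1268--1272 (1976)

\bibitem{KB} Sesh Kumar, K.S., Bach, F.: Convex relaxations for learning bounded treewidth decomposable graphs. arXiv:1212.2573 (2012)

\bibitem{ST} Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. System Sci. 26, 362--391 (1983)

\bibitem{Sre} Srebro, N.: Maximum likelihood bounded tree-width Markov networks. Artificial Intelligence 143, 123--138 (2003)

\bibitem{Swo} Swoboda, P., Shekhovtsov, A., Kappes, J.H., Schn\"orr, C., Savchynskyy, B.: Partial optimality by pruning for MAP-inference with general graphical models. arXiv:1410.6641 (2014)

\bibitem{SK} Sz\'antai, T., Kov\'acs, E.: Discovering a junction tree behind a Markov network by a greedy algorithm. arXiv:1104.2762 (2011)

\end{thebibliography}

\end{document}
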